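\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Adversarial Training Can Collapse Deep Networks\\ Where Natural Training Is Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training is the standard defense against adversarial examples. For linear models its objective is convex, and for neural networks one might hope that large width makes it just as benign. We show that this fails for $L_\infty$-adversaries. We give a dataset of $n$ points in $\R^d$ on which the constant classifier is a spurious local minimum for a randomly initialized ReLU network of any fixed depth, at widths up to $d^{\Omega(n)}$. This can be as large as $\exp(d^{\Omega(1)})$. The exponent is tight up to a constant, and against an $L_2$-adversary width $d^2$ removes the minimum. When the output layer starts small, adversarial training converges to the zero function, even if the attack merely takes the better of two random perturbations. Natural training by gradient flow, from the same initialization, becomes robust at every sample against the same perturbations. For one hidden layer and sign descent, this separation holds under the standard initialization of both layers.

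\textbf{keywords:} adversarial training, robustness, loss landscape, overparameterization
\end{abstract}

\section{Introduction}

Adversarial training replaces the loss of each sample by its worst value over a set of perturbations \citep{Madry18}. A good minimizer of this objective is robust on the training set by definition. Whether an optimization algorithm finds one depends on the geometry of the objective.

\citet{Khoury19} studied this geometry for least-squares linear regression with an $L_2$-adversary. There the objective is convex, and its minimizer is unique for all but one value of the radius. Adaptive and non-adaptive methods, which can differ greatly in robustness under natural training, therefore agree under adversarial training. Khoury closed by asking what happens for $L_\infty$-adversaries and for deep networks. Their combination is the setting most used in practice.

The available evidence suggests that width should settle the matter. \citet{Madry18} saw small networks collapse to a constant classifier under adversarial training, and saw the problem disappear as capacity grew. \citet{Zhang20} proved that polynomial width suffices against an $L_2$-adversary on well-separated data. We prove that no polynomial width suffices against an $L_\infty$-adversary, and that the adversary itself can be the only obstacle to robustness. Our contributions are as follows.

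\begin{itemize}
\item Suppose that the two classes have the same moments of degree less than $k$. We show that, at every fixed depth and at widths up to $d^{\Omega(k)}$, the zero function minimizes the $L_\infty$-adversarial loss among all networks whose hidden layers are near their random initialization (Theorem~\ref{thm:deep}). For one hidden layer we describe a large explicit region with this property (Theorem~\ref{thm:shallow}).
\item For a regular $n$-gon with alternating labels, which $n$ neurons per layer classify robustly, we show that the width needed to remove this minimum is $d^{\Theta(n)}$. For natural and $L_2$-adversarial training it is at most $d^2$ (Theorem~\ref{thm:tight}).
\item We prove that gradient descent, sign descent and stochastic gradient descent converge to this minimum when the output layer starts small (Theorem~\ref{thm:collapse}).
\item We prove that natural training of the same network on the polygon is robust at a radius at which adversarial training collapses (Theorem~\ref{thm:natural} and Corollary~\ref{cor:main}).
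\end{itemize}

\section{Related Work}

\citet{Gao19} gave the first convergence guarantees for adversarial training of wide networks. The width they need for small robust loss is exponential in the dimension. \citet{Zhang20} reduced it to a polynomial for one hidden layer and $L_2$-perturbations. Theorem~\ref{thm:deep} shows that for $L_\infty$-perturbations superpolynomial width is a real requirement of the landscape. \citet{LyuZhu22} describe the implicit bias of adversarial training once the data have been robustly fit. We show that this stage may never be reached.

\citet{Liu20} observed collapse to a constant classifier at large radii, and proposed increasing the radius gradually. They, and \citet{Ribeiro23}, show for linear models that the constant classifier is the \emph{global} minimizer when the radius is large. In our setting the radius is far below the distance between the classes, and the infimum of the loss is zero. \citet{Wang22} show that lazily trained networks remain vulnerable to attacks, and \citet{Hassani24} analyze adversarially trained random features at widths proportional to $d$. We train all layers, and laziness is a conclusion rather than an assumption.

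\citet{AllenZhu21} give a distribution on which adversarial training is robust and natural training is not. In the opposite direction, \citet{Clarysse23} show that adversarial training of linear classifiers can increase robust \emph{test} error when samples are scarce. Our separation concerns the training set, where adversarial training optimizes exactly the quantity being measured. We know of no earlier separation of this kind for wide networks.

Matching moments in a hidden subspace is the basis of the statistical query lower bounds of \citet{DKS17} and \citet{Bubeck19}. Related arguments limit random features \citep{Yehudai19} and produce long plateaus for stochastic gradient descent \citep{BenArous21}. We borrow this idea, with two differences. Our dataset is small and easy, and the noise that hides it comes from the adversary. Moreover the adversary's maximization turns the plateau into a local minimum. Our analysis of natural training adapts the margin monotonicity argument of \citet{LyuLi20} and \citet{Tsilivis25}.

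\section{Spurious Minima Persist at Exponential Width}

\subsection{Networks and Objectives}

We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max(t,0)$. A network with $L\ge1$ hidden layers of width $m$ computes
\[
h_0(x)=x,\qquad h_l(x)=[W_lh_{l-1}(x)]_+,\qquad f(x)=\ip{a}{h_L(x)}.
\]
Its parameters are $\theta=(a,W)$, where $W=(W_1,\dots,W_L)$. The initial parameters $(a^0,W^0)$ have independent centered Gaussian entries. The variance is $2/d$ in $W_1^0$ and $2/m$ in the other matrices \citep{He15}. In $a^0$ it is $\beta^2/m$, where $\beta\in[0,1]$. The choice $\beta=1$ is the standard one, and $\beta=0$ is also used in practice \citep{Fixup19}.

The dataset consists of points $x_1,\dots,x_n\in\R^d$ with $\|x_i\|\le1$ and labels $y_i=\pm1$. With the logistic loss $\ell(q)=\log(1+e^{-q})$, the adversarial objective is
\[
\cL_\infty(\theta)=\frac1n\sum_{i=1}^n\max_{\|\delta\|_\infty\le\epsilon}\ell\big(y_if(x_i+\delta)\big).
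\]
We define $\cL_2$ in the same way with $L_2$-balls, and the natural objective $\cL_{\rm nat}$ by taking $\delta=0$. The zero function has loss $\log2$ in each case. A network is \emph{robust at radius $\epsilon$} if $y_if(x_i+\delta)>0$ for all $i$ and all $\|\delta\|_\infty\le\epsilon$.

We say that the dataset has \emph{order $k$} if
\[
\sum_{i=1}^ny_i\,p(x_i)=0\quad\text{for every polynomial $p$ of degree less than $k$.}
\]
Throughout the paper $L$ is fixed, $d$ is sufficiently large, and
\begin{equation}\label{eq:standing}
m\ge d^2,\qquad n\le d,\qquad k\le d^{1/5},\qquad d^{-1/4}\le\epsilon\le1.
\end{equation}
Positive constants $c,C$ depend only on $L$ and may change between occurrences. ``With high probability'' means with probability tending to one as $d\to\infty$, uniformly in the other parameters.

\subsection{A Polygon with Alternating Labels}

Let $k$ be even, let $n=2k$, and let $x(\phi)=(\cos\phi,\sin\phi,0,\dots,0)$. The \emph{polygon} is the dataset
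\[
x_i=x(\pi i/k),\qquad y_i=(-1)^i,\qquad i=1,\dots,n.
\]
It has order $k$, because the labels are orthogonal to every trigonometric polynomial of degree less than $k$.

The polygon is easy to classify robustly. Consider the function of the first two coordinates that equals $y_i$ at $x_i$ and is linear on each sector between consecutive samples. It is even, so it is a linear combination of the $k$ functions $|\ip{x(\pi i/k+\pi/2)}{\cdot}|$. A network of width $n$ and any depth computes it. It is robust at every radius $\epsilon\le1/n$, since $\sqrt2/n<\sin(\pi/n)$. Hence $\inf\cL_\infty=0$ for these radii.

\subsection{The Landscape near a Random Initialization}

Theorem~\ref{thm:deep} is the main result of this section. All proofs appear in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:deep}
There are constants $c_1,C_1$ with the following property. Suppose that the dataset has order $k$ and that $m\le d^{c_1k}$. With high probability, every $W$ with $\|W-W^0\|_F\le m^{-C_1}$ and every $a\in\R^m$ satisfy
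\[
\cL_\infty(a,W)\ \ge\ \log2+m^{-C_1}\|a\|.
\]
In particular $(0,W^0)$ is a local minimum of $\cL_\infty$. For the polygon with $\epsilon\le1/n$ it is not a global minimum.
\end{theorem}

The output layer is unrestricted. Since it can be rescaled, no network in this region is robust at radius $\epsilon$.

The proof uses a very weak adversary. Let $\xi,\xi'$ be independent and uniform on $[-\epsilon,\epsilon]^d$, and let the adversary keep the more damaging of the two. The expected margin is then
\begin{equation}\label{eq:M}
M(\theta)=\frac1n\sum_iy_i\,\E f(x_i+\xi)-\frac1{2n}\sum_i\E\big|f(x_i+\xi)-f(x_i+\xi')\big|.
\end{equation}
Because $\ell(q)\ge\log2-q/2$, we have $\cL_\infty\ge\log2-M/2$. The vector $\xi$ has length about $\epsilon\sqrt d$, which is much larger than the dataset. On average, a random neuron therefore sees the data through a low-degree polynomial, and the first term of \eqref{eq:M} is at most $m\,d^{-\Omega(k)}\|a\|$. The second term is only polynomially small in $m$, because each neuron has a kink in the cube that the others cannot cancel.

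For one hidden layer the minimum extends over a much larger region. All $m$ neurons may move simultaneously, each by a distance that depends only logarithmically on the width.

\begin{theorem}\label{thm:shallow}
Let $L=1$, suppose that the dataset has order $k\ge3\log m$, and put $\sigma=\epsilon/(10\sqrt{\log m})$. Let $\Omega$ be the set of matrices whose rows $w_j$ satisfy, for all $i$ and all $j\ne l$,
\[
1\le\|w_j\|\le2,\qquad|\ip{w_j}{w_l}|\le\tfrac12\|w_j\|\|w_l\|,\qquad|\ip{w_j}{x_i}|\le\sigma/2.
\]
Then every $W\in\Omega$ and every $a$ satisfy
\[
\cL_\infty(a,W)\ \ge\ \log2+\frac{c\,\epsilon}{\log^{3/2}m}\,\|a\|_\infty.
\]
With high probability, $\Omega$ contains every $W$ with $\max_j\|w_j-w_j^0\|\le\sigma/4$.
\end{theorem}

The next theorem shows that the bound on the width has the right form, and that the choice of adversary matters.

\begin{theorem}\label{thm:tight}
Consider the polygon with $n\le d^{1/10}$ and $\epsilon\le1/n$. With high probability, $\inf_a\cL_{\rm nat}(a,W^0)=\inf_a\cL_2(a,W^0)=0$. If $m\ge d^{2n}$, then with high probability also $\inf_a\cL_\infty(a,W^0)=0$.
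\end{theorem}

Each objective is positive and convex in $a$. So in these cases no point $(a,W^0)$ is a local minimum.

\section{Adversarial Training Fails Where Natural Training Succeeds}

\subsection{The Algorithms}

We consider one non-adaptive and one adaptive method in continuous time, following \citet{Tsilivis25}. Let $(p,p^*)$ be $(2,2)$ or $(\infty,1)$. A \emph{trajectory} for an objective $\cL$ is a locally Lipschitz curve $\theta(t)$, $t\ge0$, starting at $(a^0,W^0)$, with the following property. For almost every $t$ there is a Clarke subgradient $g\in\partial\cL(\theta(t))$ such that
\begin{equation}\label{eq:flow}
\|\dot\theta\|_p=\|g\|_{p^*},\qquad\ip{g}{\dot\theta}=-\|g\|_{p^*}^2.
\end{equation}
For $p=2$ this says $\dot\theta=-g$, and we call it \emph{gradient descent}. For $p=\infty$ it is \emph{sign descent}, which up to a change of time is Adam without its moving averages. Weights on which $\cL$ does not depend are not moved. Our statements hold for every trajectory.

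We also consider \emph{stochastic adversarial training} in discrete time. At step $t$ it draws $i$ uniformly, and draws fresh $\xi,\xi'$ as in \eqref{eq:M}. An attack returns any $\delta$ with $\|\delta\|_\infty\le\epsilon$ and
\begin{equation}\label{eq:attack}
y_if(x_i+\delta)\le\min\{y_if(x_i+\xi),\,y_if(x_i+\xi')\}.
\end{equation}
All parameters then take a backpropagation step on $\ell(y_if(x_i+\delta))$, with a deterministic step size $\eta_t$. Exact maximization satisfies \eqref{eq:attack}. So does a projected gradient attack with two uniformly random restarts that returns the best point it visits.

\subsection{The Solution Found by Adversarial Training}

\begin{theorem}\label{thm:collapse}
Let $C_2=2C_1+4$. Each of the following holds with high probability.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:deep}, let $\beta\le m^{-C_2}$. Gradient descent and sign descent on $\cL_\infty$ reach $a=0$ in finite time and never move again.
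\item In the same setting, let $\beta\le m^{-C_2}$, $\sum_t\eta_t^2\le m^{-C_2}$ and $\sum_t\eta_t=\infty$. Every iterate of stochastic adversarial training has $\cL_\infty\ge\log2$, and the iterates converge to a point with $a=0$.
\item In the setting of Theorem~\ref{thm:shallow}, the conclusion of part 1 holds for gradient descent if $\beta\le c\epsilon/\log m$. It holds for sign descent for every $\beta\le1$ if $m\ge d^5$.
\end{enumerate}
\end{theorem}

In each case the final network is identically zero. It has not even learned the unperturbed labels.

\subsection{The Solution Found by Natural Training}

\begin{theorem}\label{thm:natural}
Consider the polygon with $n\le d^{1/11}$, any width $m\ge d^2$ and any $\beta\le1$. With high probability the following hold at all sufficiently large times.
\begin{enumerate}
\item Gradient descent on $\cL_{\rm nat}$ gives a network that is robust at radius $c\,n^{-(L+7)/2}$.
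\item If $L=1$ and $m\ge d^5$, sign descent on $\cL_{\rm nat}$ gives a network that is robust at radius $c\,n^{-8}/\log^2m$.
\end{enumerate}
\end{theorem}

The radius in part 1 depends on neither the dimension nor the width. Natural training never changes the weights orthogonal to the data, which is a known source of adversarial examples \citep{Melamed23,Rabinovich26}. Here the trained weights grow without bound and eventually dominate them. We make no claim about how long this takes.

Combining Theorems~\ref{thm:collapse} and~\ref{thm:natural} gives the separation.

\begin{cor}\label{cor:main}
Consider the polygon in any of the following settings.
\begin{enumerate}
\item Gradient descent at any depth $L$, with $n\le d^{1/(2L+15)}$, $\epsilon=c\,n^{-(L+7)/2}$, $d^2\le m\le d^{c_1n/2}$ and $\beta\le m^{-C_2}$.
\item Gradient descent with $L=1$, $n\le d^{1/17}$, $\epsilon=c\,n^{-4}$, $d^2\le m\le e^{n/6}$ and $\beta\le c\epsilon/n$.
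\item Sign descent with $L=1$, $n\le d^{1/41}$, $\epsilon=c\,n^{-10}$, $d^5\le m\le e^{n/6}$ and $\beta=1$.
\end{enumerate}
With high probability, natural training is eventually robust at radius $\epsilon$, while adversarial training at radius $\epsilon$, from the same initialization, ends at the zero function.
\end{cor}

Taking $n$ constant in part 1 shows that every polynomial width $m\ge d^2$ is defeated by a dataset of constant size and a constant radius. Taking $n$ to be a power of $d$ gives widths $\exp(d^{\Omega(1)})$. In part 2, with $n=\Theta(\log m)$, the output layer is smaller than the standard one by only a factor $O(\log^5m)$.

\section{Conclusions}

The benign geometry of linear adversarial training does not extend to ReLU networks and $L_\infty$-adversaries. A cube has enough room to hide an easy dataset in noise, and maximizing over that noise penalizes every feature that has not yet been learned. This offers one explanation for the benefit of starting with a small radius: the hidden layers can find the data before the adversary hides it.

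\paragraph{Initialization} For $L\ge2$ our collapse theorem needs an output layer that is zero or polynomially small in the width. We have not proved collapse at $\beta=1$ for gradient descent, even with one hidden layer.

\paragraph{Large Steps} The minimum is sharp in $a$ but flat in $W$. Steps that are not square-summable may move the hidden layers along this flat set. It remains open whether such motion ever leads to useful features, and whether adaptive methods differ from non-adaptive ones in this respect.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu and Li(2021)]{AllenZhu21} Z. Allen-Zhu and Y. Li. Feature purification: How adversarial training performs robust deep learning. FOCS, 2021.
\bibitem[Ben Arous et al.(2021)]{BenArous21} G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
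\bibitem[Bubeck et al.(2019)]{Bubeck19} S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
\bibitem[Clarke(1983)]{Clarke83} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem[Clarysse et al.(2023)]{Clarysse23} J. Clarysse, J. H\"orrmann, and F. Yang. Why adversarial training can hurt robust accuracy. ICLR, 2023.
\bibitem[Daniely et al.(2016)]{Daniely16} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem[Davis et al.(2020)]{Davis20} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
\bibitem[Diakonikolas et al.(2017)]{DKS17} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
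\bibitem[Gao et al.(2019)]{Gao19} R. Gao, T. Cai, H. Li, C.-J. Hsieh, L. Wang, and J. D. Lee. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.
\bibitem[Hassani and Javanmard(2024)]{Hassani24} H. Hassani and A. Javanmard. The curse of overparametrization in adversarial training. Ann. Statist., 2024.
\bibitem[He et al.(2015)]{He15} K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers. ICCV, 2015.
\bibitem[Khoury(2019)]{Khoury19} M. Khoury. Adaptive versus standard descent methods and robustness against adversarial examples. arXiv:1911.03784, 2019.
\bibitem[Liu et al.(2020)]{Liu20} C. Liu, M. Salzmann, T. Lin, R. Tomioka, and S. S\"usstrunk. On the loss landscape of adversarial training: Identifying challenges and how to overcome them. NeurIPS, 2020.
\bibitem[Lyu and Li(2020)]{LyuLi20} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
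\bibitem[Lyu and Zhu(2022)]{LyuZhu22} B. Lyu and Z. Zhu. Implicit bias of adversarial training for deep neural networks. ICLR, 2022.
\bibitem[Madry et al.(2018)]{Madry18} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
\bibitem[Melamed et al.(2023)]{Melamed23} O. Melamed, G. Yehudai, and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. NeurIPS, 2023.
\bibitem[Rabinovich and Weiss(2026)]{Rabinovich26} E. Rabinovich and Y. Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210, 2026.
\bibitem[Ribeiro et al.(2023)]{Ribeiro23} A. Ribeiro, D. Zachariah, F. Bach, and T. Sch\"on. Regularization properties of adversarially-trained linear regression. NeurIPS, 2023.
\bibitem[Tsilivis et al.(2024)]{Tsilivis25} N. Tsilivis, E. Gronich, J. Kempe, and G. Vardi. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. arXiv:2410.22069, 2024.
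\bibitem[Vershynin(2018)]{Vershynin18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et al.(2022)]{Wang22} Y. Wang, E. Ullah, P. Mianjy, and R. Arora. Adversarial robustness is at odds with lazy training. NeurIPS, 2022.
\bibitem[Yehudai and Shamir(2019)]{Yehudai19} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
\bibitem[Zhang et al.(2019)]{Fixup19} H. Zhang, Y. Dauphin, and T. Ma. Fixup initialization: Residual learning without normalization. ICLR, 2019.
\bibitem[Zhang et al.(2020)]{Zhang20} Y. Zhang, O. Plevrakis, S. S. Du, X. Li, Z. Song, and S. Arora. Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. NeurIPS, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We use the inequalities of Hoeffding, Bernstein and Sudakov, Gaussian concentration, and bounds on the norms of Gaussian matrices, all as in \citet{Vershynin18}. Put $A=\sqrt{m/d}$, let $h_l^0$ denote the hidden layers at initialization, and let
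\[
\kappa(t)=\frac1\pi\Big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\Big).
\]
On $[-1,1]$ this function is increasing and $1$-Lipschitz, with $\kappa(t)<\kappa(1)=1$ for $t<1$. Write $\kappa_l$ for its $l$-fold composition. The following is a uniform version of a standard estimate \citep{Daniely16}.

\begin{lemma}\label{lem:init}
With high probability, $\|a^0\|\le2\beta$, $\|W_1^0\|_\op\le4A$, and $\|W_l^0\|_\op\le4$ for $l\ge2$. Moreover, for all unit vectors $z,z'$ and all $1\le l\le L$,
\[
\big|A^{-2}\ip{h_l^0(z)}{h_l^0(z')}-\kappa_l(\ip{z}{z'})\big|\le e_m:=C\sqrt{d\log m/m}.
\]
\end{lemma}

\begin{proof}
The norm bounds are standard. Fix $z,z'$ and condition on the layers below $l$. Let $u=h^0_{l-1}(z)/A$, or $u=z$ if $l=1$, and define $u'$ likewise. Then $A^{-2}\ip{h_l^0(z)}{h_l^0(z')}$ is an average of $m$ independent subexponential variables with mean $\|u\|\|u'\|\kappa(\cos\angle(u,u'))$. This mean is a Lipschitz function of $(\|u\|^2,\|u'\|^2,\ip{u}{u'})$ when $\|u\|,\|u'\|\in[1/2,2]$. Bernstein's inequality and induction give the estimate for this pair, with failure probability at most $Cm^{-10d}$. Take a union bound over the at most $(3m)^{2d}$ pairs in a $1/m$-net of the sphere. The estimate extends to all pairs because $h_l^0/A$ is $4^L$-Lipschitz.
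\end{proof}

Every perturbed sample $z$ has $\|z\|\le2\sqrt d$, so $CA\|z\|\le m$. Under the norm bounds of Lemma~\ref{lem:init}, all such $z$ and all $W$ with $\|W-W^0\|_F\le1$ therefore satisfy
\begin{equation}\label{eq:crude}
\|h_L(z)\|\le m,\qquad\|h_L(z)-h_L^0(z)\|\le m\|W-W^0\|_F,\qquad\|\nabla_Wf(z)\|_F\le m\|a\|,
\end{equation}
where $\nabla_Wf$ is computed by backpropagation.

We need two facts about subgradients. First, $\partial\cL(\theta)$ is the convex hull of the limits of gradients at nearby points, and any null set of points may be ignored \citep[Theorem 2.5.1]{Clarke83}. So a linear inequality for gradients, with coefficients continuous in $\theta$, extends to subgradients. Second, our objectives are locally Lipschitz and definable in the real exponential field. Along an absolutely continuous curve they therefore satisfy $\frac{d}{dt}\cL=\ip{g}{\dot\theta}$ for all $g\in\partial\cL$, at almost every time \citep[Theorem 5.8]{Davis20}. Let $r$ denote the length of a trajectory in the $p$-norm. Then \eqref{eq:flow} gives
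\begin{equation}\label{eq:energy}
\dot r=\|g\|_{p^*},\qquad\dot\cL=-\|g\|_{p^*}\,\dot r.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:deep}}

We bound the two terms of \eqref{eq:M} separately.

\begin{lemma}\label{lem:signal}
Let $b=\frac1n\sum_iy_i\,\E_\xi h_L^0(x_i+\xi)$. If the dataset has order $k$, then $\E\|b\|^2\le Cm\,d^{-k/5}$.
\end{lemma}

\begin{proof}
Let $K(z,z')=A^{-2}\,\E\ip{h_L^0(z)}{h_L^0(z')}$. For unit $z,z'$, the vectors $W_1^0z$ and $W_1^0z'$ are Gaussian with correlation $t=\ip{z}{z'}$. Expand $h_L^0$ in Hermite polynomials of this Gaussian vector, and then average over the other layers. This gives $K(z,z')=\Psi(t)$, where $\Psi$ is a power series with nonnegative coefficients. The coefficients sum to $K(z,z)=1$. So $\Psi$ is holomorphic and bounded by $1$ in the complex unit disk. By homogeneity,
\[
K(z,z')=\|z\|\|z'\|\,\Psi\Big(\frac{\ip{z}{z'}}{\|z\|\|z'\|}\Big)
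\]
for all nonzero $z,z'$. Furthermore
\begin{equation}\label{eq:bnorm}
\E\|b\|^2=\frac{A^2}{n}\sum_{j}y_{j}\,\E_{\xi,\xi'}\Big[\frac1n\sum_iy_iK(x_i+\xi,\,x_{j}+\xi')\Big].
\end{equation}

Fix $z'=x_j+\xi'$. By Hoeffding's inequality, except with probability $Ce^{-cd}$,
\[
\|\xi\|\ge\epsilon\sqrt d/2\quad\text{and}\quad|\ip{\xi}{z'}|\le\|\xi\|\|z'\|/2.
\]
Assume both. For $\|x\|\le1$ and complex $\zeta$ with $|\zeta|\le\|\xi\|/10$, put
\[
\rho(\zeta)=\big(\|\xi\|^2+2\zeta\ip{\xi}{x}+\zeta^2\|x\|^2\big)^{1/2},\qquad
\Phi_x(\zeta)=\rho(\zeta)\|z'\|\,\Psi\Big(\frac{\ip{\xi}{z'}+\zeta\ip{x}{z'}}{\rho(\zeta)\|z'\|}\Big).
\]
We have $|\rho^2/\|\xi\|^2-1|\le0.21$. So $\rho$ is holomorphic with $0.88\|\xi\|\le|\rho|\le1.1\|\xi\|$, and the argument of $\Psi$ has modulus at most $0.6/0.88<1$. Hence $\Phi_x$ is holomorphic and bounded by $Cd$ on this disk, and $\Phi_x(\zeta)=K(\xi+\zeta x,z')$ for real $\zeta$.

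The coefficient of $\zeta^\nu$ in $\Phi_x$ is a homogeneous polynomial of degree $\nu$ in $x$. By Cauchy's estimate its modulus is at most $Cd\,(10/\|\xi\|)^\nu$, and $10/\|\xi\|\le20d^{-1/4}\le d^{-1/5}$. In $\frac1n\sum_iy_i\Phi_{x_i}(1)$ the terms with $\nu<k$ cancel. The bracket in \eqref{eq:bnorm} is therefore at most $Cd\cdot d^{-k/5}$ in absolute value. On the exceptional event it is at most $Cd$. Since $A^2d=m$ and $e^{-cd}\le d^{-k/5}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:kink}
Suppose that $m\le d^k$. With high probability, for all $a\in\R^m$ and $\mu\in\R$,
\[
\E_\xi\big|\ip{a}{h_L^0(x_1+\xi)}-\mu\big|\ge m^{-C}\|a\|.
\]
\end{lemma}

\begin{proof}
Let $u(z)=h^0_{L-1}(z)/A$, or $u(z)=z$ if $L=1$. Condition on the first $L-1$ layers, and assume that they satisfy Lemma~\ref{lem:init}. Then $u$ is $C$-Lipschitz and $\|u(z)\|\ge\|z\|/2$. Moreover
\[
f(z)=\sqrt{2/d}\,\sum_ja_j[\ip{g_j}{u(z)}]_+,
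\]
where the $g_j$ are independent standard Gaussian vectors.

\emph{Random chords.} Draw $N$ independent uniform points $z_1,\dots,z_N$ from the cube $x_1+[-\epsilon,\epsilon]^d$, where $N$ is a fixed power of $m$ chosen below. Join each point to the next by changing one coordinate at a time. Extend each of the resulting edges to a full axis-parallel chord of the cube. This gives at most $Nd$ chords, whose union is connected. A uniform point on any one of these random chords is uniform in the cube.

We have $\log N\le Cd^{1/5}\log d$. So by Hoeffding's inequality, except with probability $1/m$, every point on every chord has norm at least $2$, and the pairwise cosines of $z_1,\dots,z_N$ are at most $1/2$. Fix such points.

\emph{Every neuron has a kink.} By Lemma~\ref{lem:init}, the unit vectors $u(z_\nu)/\|u(z_\nu)\|$ have pairwise distances at least $c$. By Sudakov's inequality, their largest inner product with $g_j$ has mean at least $c\sqrt{\log N}$. By Gaussian concentration it is positive except with probability $N^{-c}$. Choose $N$ so that this probability is at most $m^{-2}$, and argue in the same way for $-g_j$. Except with probability $2/m$, each function $\ip{g_j}{u(\cdot)}$ takes both signs, and hence vanishes somewhere on the chords.

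\emph{The kinks are isolated.} Parameterize each chord by $t\in[0,1]$. It splits into at most $(m+1)^{L-1}$ pieces on which $u$ is affine. Let $P=Nd(m+1)^{L-1}$ and $\tau=1/(Pm^3)$. If $\|v\|\ge1$ then $\Pr(|\ip{g_j}{v}|<\tau)\le\tau$. A union bound shows that, except with probability $4/m$:
\begin{enumerate}
\item $|\ip{g_j}{u}|\ge\tau$ at both endpoints of every piece, for every $j$;
\item wherever $\ip{g_j}{u}$ vanishes on a piece, $|\ip{g_l}{u}|\ge\tau$ for every $l\ne j$;
\item $\|g_j\|\le2\sqrt m$ for every $j$, so that $\ip{g_j}{u}$ is $m$-Lipschitz in $t$.
\end{enumerate}
For item 2, note that almost surely there is at most one zero on the piece, and that its location is independent of $g_l$.

Choose $j$ with $|a_j|=\|a\|_\infty$, and a piece on which $\ip{g_j}{u}$ vanishes, say at $t_0$. By item 1 its slope there has modulus at least $2\tau$. By items 1 and 3, the window $|t-t_0|\le\tau/m$ lies inside the piece. By items 2 and 3, every other neuron is affine on this window. So for $0\le t\le\tau/m$,
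\[
f(t_0+t)+f(t_0-t)-2\mu=\alpha_0+\alpha_1t,\qquad\text{where }|\alpha_1|\ge2\tau\sqrt{2/d}\,\|a\|_\infty.
\]
For any $\alpha_0$ and $T>0$ we have $\int_0^T|\alpha_0+\alpha_1t|\,dt\ge|\alpha_1|T^2/4$. It follows that
\begin{equation}\label{eq:chords}
\sum_{\text{chords}}\int_0^1|f-\mu|\,dt\ge m^{-C}\|a\|\qquad\text{for all $a$ and $\mu$.}
\end{equation}

We have shown that \eqref{eq:chords} fails with probability at most $7/m$ over the points and the $g_j$. By Markov's inequality, with high probability over the $g_j$, it holds with probability at least $1/2$ over the points. The expectation of its left side over the points is at most $Nd\,\E_\xi|f(x_1+\xi)-\mu|$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By Lemma~\ref{lem:signal} and Markov's inequality, $\|b\|\le m\,d^{-k/10}$ with high probability. Keep only the term $i=1$ in the second sum of \eqref{eq:M}, and apply Lemma~\ref{lem:kink} with $\mu=f(x_1+\xi')$. Since $n\le m$,
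\[
M(a,W^0)\le\big(m\,d^{-k/10}-m^{-C}\big)\|a\|.
\]
If $m\le d^{c_1k}$ then $d^{-k/10}\le m^{-1/(10c_1)}$. So for small $c_1$ the right side is at most $-\frac12m^{-C}\|a\|$. Now $M$ is an average of minima of margins. By \eqref{eq:crude}, replacing $W^0$ by $W$ changes it by at most $m\|W-W^0\|_F\|a\|$. Taking $C_1=C+2$, we obtain
\begin{equation}\label{eq:negative}
M(a,W)\le-2m^{-C_1}\|a\|\qquad\text{whenever }\|W-W^0\|_F\le m^{-C_1}.
\end{equation}
The theorem follows from $\cL_\infty\ge\log2-M/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shallow}}

\begin{proof}
Fix $W\in\Omega$, and let $\mu_i=\min_{\|\delta\|_\infty\le\epsilon}y_if(x_i+\delta)$. Put $\omega=10\sqrt{\log m}$, so that $\sigma=\epsilon/\omega$. Since $\ell(q)\ge\log2-q/2$, it suffices to prove that $\frac1n\sum_i\mu_i\le-c\sigma\omega^{-2}\|a\|_\infty$. By homogeneity we may assume $\|a\|_\infty=1$.

In this proof let $\xi\sim N(0,\sigma^2I)$. Put $Z_j=\ip{w_j}{\xi}/(\sigma\|w_j\|)$ and $t_{ij}=\ip{w_j}{x_i}/(\sigma\|w_j\|)$. The $Z_j$ are standard Gaussian, and $|t_{ij}|\le1/2$. Let
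\[
X_i=y_if(x_i+\xi)=y_i\sigma\sum_ja_j\|w_j\|\,[t_{ij}+Z_j]_+.
\]
The second derivative of $\psi(t)=\E[t+Z_j]_+$ is the Gaussian density $\varphi$. So $\psi$ is entire, and its Taylor coefficients are bounded. Since $t_{ij}$ is linear in $x_i$, the terms of degree less than $k$ cancel in $\sum_iy_i\psi(t_{ij})$. Hence
\begin{equation}\label{eq:mean}
\Big|\frac1n\sum_i\E X_i\Big|\le C\sigma m2^{-k}\le C\sigma/m.
\end{equation}

Next we show that $\mu_i$ lies well below $\E X_i$. Choose $j$ with $|a_j|=1$, and put $T=\cos(\omega(t_{ij}+Z_j))$. Integrating by parts three times gives
\[
\E\big[T\,[t_{ij}+Z_j]_+\big]=\int_0^\infty u\,\varphi(u-t_{ij})\cos(\omega u)\,du=-\frac{\varphi(t_{ij})}{\omega^2}+O(\omega^{-3}).
\]
For $l\ne j$, the conditional variance of $Z_j$ given $Z_l$ is at least $3/4$. So $|\E[T\mid Z_l]|\le e^{-3\omega^2/8}\le m^{-37}$, and also $|\E T|\le m^{-37}$. Both $|\mu_i|$ and $(\E X_i^2)^{1/2}$ are at most $m^2$, while $\sigma\omega^{-2}\ge1/m$. Therefore
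\[
\E|X_i-\mu_i|\ge\big|\E[T(X_i-\mu_i)]\big|\ge c\sigma\omega^{-2}.
\]
We have $X_i\ge\mu_i$ unless $\|\xi\|_\infty>\epsilon$. That event has probability at most $2de^{-\omega^2/2}\le m^{-48}$. By the Cauchy--Schwarz inequality, $\E[\mu_i-X_i]_+\le2m^{-22}$. Thus
\[
\E X_i-\mu_i=\E|X_i-\mu_i|-2\,\E[\mu_i-X_i]_+\ge c\sigma\omega^{-2}.
\]
Averaging over $i$ and using \eqref{eq:mean} proves the inequality.

For the last statement, note that $\log m\le k\le d^{1/5}$. With high probability all initial rows have norm $\sqrt2+o(1)$, their pairwise cosines are $o(1)$, and $|\ip{w_j^0}{x_i}|\le C\sqrt{\log m/d}\le\sigma/4$. Moving each row by at most $\sigma/4=o(1)$ keeps the matrix in $\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
Let $v=\frac1{2\pi}\int_0^{2\pi}\cos(k\phi)\,h_L^0(x(\phi))\,d\phi$. Write the first two coordinates of a point $z$ as $\rho\|z\|(\cos\phi,\sin\phi)$, with $\rho\in[0,1]$. Lemma~\ref{lem:init} gives
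\begin{equation}\label{eq:readout}
\Big|\frac{\ip{v}{h_L^0(z)}}{A^2\|z\|}-\Lambda(\rho)\cos(k\phi)\Big|\le e_m,\qquad
\Lambda(\rho)=\frac1{2\pi}\int_0^{2\pi}\kappa_L(\rho\cos t)\cos(kt)\,dt.
\end{equation}
We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. So the Taylor coefficients of $\kappa$ are nonnegative, and the one of even degree $j\ge2$ is at least $cj^{-5/2}$. The coefficients of $\kappa_L$ are at least $2^{1-L}$ times those of $\kappa$. Hence
\[
\Lambda(\rho)\ge c\sum_{j\ge k,\ j\text{ even}}j^{-5/2}\rho^j\,2^{-j}\binom{j}{(j-k)/2}.
\]
For $k^2\le j\le2k^2$, Stirling's formula gives $2^{-j}\binom{j}{(j-k)/2}\ge c/k$. Keeping these terms, or only the term $j=k$, yields
\begin{equation}\label{eq:Lambda}
\Lambda(\rho)\ge ck^{-4}\rho^{2k^2}\qquad\text{and}\qquad\Lambda(\rho)\ge ck^{-5/2}(\rho/2)^k.
\end{equation}

Suppose that $\|z-x_i\|_\infty\le1/n$. Then $|\phi-\pi i/k|\le\arcsin(\sqrt2/n)\le1.12/k$, so $y_i\cos(k\phi)\ge0.4$. Also $\rho\|z\|\ge1/2$.

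If $\|z-x_i\|\le1/n$, then $\rho^2\ge1-k^{-2}$, and so $\Lambda(\rho)\ge ck^{-4}\ge cd^{-0.4}$. This exceeds $3e_m$ whenever $m\ge d^2$. On the whole cube we have $\rho\ge1/(4\sqrt d)$, and so $\Lambda(\rho)\ge ck^{-5/2}(64d)^{-k/2}$. This exceeds $3e_m$ whenever $m\ge d^{4k}=d^{2n}$. In each case \eqref{eq:readout} shows that $y_i\ip{v}{h^0_L(z)}>0$ on the relevant compact set. The loss at $(tv,W^0)$ therefore tends to zero as $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

\begin{proof}
Let $E=\cL_\infty-\log2$, with initial value $E_0$. This function is convex in $a$ and vanishes at $a=0$. So the $a$-component $g_a$ of every subgradient satisfies
\begin{equation}\label{eq:convex}
\ip{g_a}{a}\ge E,\qquad\text{and hence}\qquad\|g\|_{p^*}\|a\|_p\ge E.
\end{equation}
By \eqref{eq:crude}, $E_0\le m\|a^0\|\le2m\beta$.

Suppose that a trajectory reaches $a=0$ in the interior of the region of Theorem~\ref{thm:deep} or Theorem~\ref{thm:shallow}. Then $E=0$ at that point and $E\ge0$ nearby, so by \eqref{eq:energy} the trajectory never moves again. For parts 1 and 3 it therefore suffices to show that $a=0$ is reached before the boundary of the region.

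\emph{Part 1.} Put $s=m^{-C_1}$. While $\|W-W^0\|_F\le s$ and $a\ne0$, Theorem~\ref{thm:deep} and \eqref{eq:convex} give $\|g\|_{p^*}\ge s$. By \eqref{eq:energy}, this stage lasts for time at most $E_0/s^2$ and has length at most $E_0/s$. There are at most $Lm^2$ hidden weights. So during this stage $\|W-W^0\|_F\le\sqrt L\,m\cdot2m\beta/s<s$.

\emph{Part 2.} Let $q$ be the margin of the perturbed sample at step $t$. The inner product of $a_t$ with the $a$-component of the stochastic gradient is $\ell'(q)q\ge\ell(q)-\ell(0)\ge-q/2$. While $\|W_t-W^0\|_F\le s$, its conditional mean is at least $s\|a_t\|$, by \eqref{eq:attack} and \eqref{eq:negative}. Together with \eqref{eq:crude}, this shows that
\[
S_t=\|a_t\|^2+2s\sum_{j<t}\eta_j\|a_j\|+m^2\sum_{j\ge t}\eta_j^2,
\]
stopped when $W_t$ first leaves this ball, is a nonnegative supermartingale. Its initial value is at most $4\beta^2+s^2/m^2\le2s^2/m^2$.

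By \eqref{eq:crude}, step $j$ moves $W$ by at most $m\eta_j\|a_j\|$. Leaving the ball therefore requires $S_t\ge2s^2/m$. By the maximal inequality for nonnegative supermartingales, this has probability at most $1/m$. On the complementary event $S_t$ converges almost surely. Then $\sum_j\eta_j\|a_j\|<\infty$, so both $W_t$ and $\|a_t\|$ converge. Since $\sum_j\eta_j=\infty$, the limit of $\|a_t\|$ is zero.

\emph{Part 3.} Now put $s=c\epsilon/\log^{3/2}m$, so that $E\ge s\|a\|_\infty$ on $\Omega$. We may assume $a^0\ne0$. Consider the trajectory until $a=0$ or some row has moved by $\sigma/4$.

For gradient descent, \eqref{eq:convex} gives $\frac{d}{dt}\|a\|^2\le-2E\le-2s\|a\|/\sqrt m$. So this stage has duration $T\le\|a^0\|\sqrt m/s$, and $\int_0^TE\,dt\le\|a^0\|^2/2$. Put $t_0=\|a^0\|/m$. By \eqref{eq:energy}, the Cauchy--Schwarz inequality and integration by parts,
\begin{align*}
r(T)^2=\Big(\int_0^T\sqrt{-\dot E}\,dt\Big)^2
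&\le\int_0^T(t+t_0)(-\dot E)\,dt\cdot\int_0^T\frac{dt}{t+t_0}\\
&\le\Big(t_0E_0+\int_0^TE\,dt\Big)\log\Big(1+\frac{m^{3/2}}s\Big)\le C\beta^2\log m.
\end{align*}
If $\beta\le c\epsilon/\log m$ with $c$ small, then $r(T)<\sigma/4$, as required.

For sign descent we need a better bound on $E_0$. Given $W^0$, the initial output at a unit vector is Gaussian with variance at most $2/d$. A union bound over a $1/m$-net shows that, with high probability, $|f|\le C\sqrt{\log m}$ on the unit sphere. Hence $E_0\le C\sqrt{d\log m}$. Also $\alpha:=\|a^0\|_\infty\le C\sqrt{\log m/m}$ with high probability.

By \eqref{eq:convex}, $\|g\|_1\ge s$, so this stage has finite duration. Since $\|a\|_\infty\le\alpha+r$, equations \eqref{eq:energy} and \eqref{eq:convex} give
\[
\frac{dE}{dr}\le-\frac{E}{\alpha+r}\qquad\text{and}\qquad\frac{dE}{dr}\le-s.
\]
By the first inequality, $E\le E_0\alpha/r$ at length $r$. By the second, the remaining length is then at most $E_0\alpha/(rs)$. So the total length is at most $2\sqrt{E_0\alpha/s}$. Each row moves by at most $\sqrt d$ times this amount. That is less than $\sigma/4$ provided $\sqrt m/\log^{7/2}m\ge Cd^{3/2}/\epsilon^3$, which holds because $m\ge d^5$ and $\epsilon\ge d^{-1/4}$.
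\end{proof}

\subsection{Proof of Theorem~\ref{thm:natural}}

\begin{proof}
Let $q_i=y_if(x_i)$, and define the smoothed margin $F=\ell^{-1}\big(\sum_i\ell(q_i)\big)$ of \citet{LyuLi20}. It satisfies $F\le\min_iq_i$. Its partial derivatives $\lambda_i=\partial F/\partial q_i=\ell'(q_i)/\ell'(F)$ are positive. They sum to at least $1$, because $-\ell'=1-e^{-\ell}$ and $t\mapsto1-e^{-t}$ is subadditive. With high probability all $|q_i|\le1$ at initialization, and then $F\ge-\ell(F)\ge-2n$.

The function $F$ is a smooth decreasing function of $\cL_{\rm nat}$. So \eqref{eq:energy} gives $\dot F=\|G\|_{p^*}\dot r$, where $G\in\partial F$ is a positive multiple of $-g$. Treat $a$ as layer $L+1$, and let $G_l$ be the component of $G$ in layer $l$. Then $G_{L+1}=\sum_i\lambda_iy_ih_L(x_i)$. Each $G_l$ is a sum of $n$ outer products with the vectors $h_{l-1}(x_i)$. So it has rank at most $n$, and $G_1$ is supported on the first two columns. Finally, $f$ is homogeneous of degree one in each layer, so
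\begin{equation}\label{eq:euler}
\ip{G_l}{W_l}=\sum_i\lambda_iq_i\quad\text{for every $l$, and this is at least $F$ when $F>0$.}
\end{equation}
If $F$ ever becomes positive, the trajectory is unbounded. Otherwise \eqref{eq:euler} would keep $\|g\|$ bounded away from zero, and the loss would become negative.

Let $v$ be the vector from the proof of Theorem~\ref{thm:tight}. By \eqref{eq:readout} and \eqref{eq:Lambda},
\begin{equation}\label{eq:v}
y_i\ip{v}{h_L^0(x_i)}\ge A^2\Lambda(1)/2,\qquad\|v\|^2\le A^2\Lambda(1),\qquad\Lambda(1)\ge cn^{-4}.
\end{equation}
The middle bound follows by integrating \eqref{eq:readout} at $z=x(\phi)$ against $\cos(k\phi)$.

\emph{Part 1.} By \eqref{eq:v}, the unit vector $v/\|v\|$ has margin at least $2\gamma A$ on the initial features, where $\gamma=cn^{-2}$. At length $r\le1$ the features of the samples have moved by at most $CAr$. So $\|G\|\ge\ip{G_{L+1}}{v}/\|v\|\ge\gamma A$ while $r\le c\gamma$. The trajectory reaches this length in finite time. At that time
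\[
F\ge c\gamma^2A-2n\ge cn^{-4}A,
\]
because $A\ge\sqrt d$ and $n^5\le d^{5/11}$.

Let $r_l$ be the length traveled by layer $l$ in the Frobenius norm. Put $B_1=6A$, $B_{L+1}=2$, and $B_l=4\sqrt n$ for the other layers. Then $\|W_l\|_\op\le B_l+r_l$. The rank bounds give
\[
\ip{G_l}{W_l}\le\sqrt{\operatorname{rank}G_l}\,\|G_l\|_F\|W_l^0\|_\op+\|G_l\|_F\,r_l\le\|G_l\|_F(B_l+r_l).
\]
Once $F>0$, this and \eqref{eq:euler} imply
\[
\dot F=\sum_l\|G_l\|_F\,\dot r_l\ge F\sum_l\frac{\dot r_l}{B_l+r_l}.
\]
So $F/\prod_l(B_l+r_l)$ is nondecreasing. At the time found above the product is at most $CAn^{(L-1)/2}$. From then on
\[
\min_iq_i\ge F\ge2\epsilon_0\prod_{l=1}^{L+1}(B_l+r_l),\qquad\text{where }\epsilon_0=c\,n^{-(L+7)/2}.
\]

Let $\|\delta\|_\infty\le\epsilon_0$. Since $W_1-W_1^0$ is supported on two columns,
\[
|f(x_i+\delta)-f(x_i)|\le\epsilon_0\big(4A\sqrt d+\sqrt2\,r_1\big)\prod_{l=2}^{L+1}(B_l+r_l).
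\]
This is smaller than $\min_iq_i$ once $r_1$ is large. By \eqref{eq:euler}, the quantities $\|W_l\|_F^2$ all have the same derivative. As the trajectory is unbounded, so is $W_1$, and therefore $r_1\to\infty$.

\emph{Part 2.} With high probability every initial parameter has modulus at most $B=C\sqrt{\log m/d}$. Then $\|v\|_\infty\le\sqrt2B$. At length $r$, each $\ip{v}{h_1(x_i)}$ has changed by at most $2mBr$. Put $r_0=cn^{-4}/(dB)$, with $c$ small, and note that $r_0\le B$. For $r\le r_0$, \eqref{eq:v} gives
\[
\|G\|_1\ge\frac{\ip{G_2}{v}}{\|v\|_\infty}\ge\frac{c\,m}{n^4dB}.
\]
So the trajectory reaches length $r_0$. There, since $m\ge d^5$,
\[
F\ge\frac{c\,m}{n^8d^2B^2}-2n\ge3\epsilon_0\,m(B+r_0)^2,\qquad\text{where }\epsilon_0=\frac{c}{n^8\log^2m}.
\]
Afterwards \eqref{eq:euler} and $\|\theta\|_\infty\le B+r$ give $dF/dr\ge2F/(B+r)$. Hence $F\ge3\epsilon_0m(B+r)^2$ at all later times.

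Only the first two columns of $W_1$ move. So for $\|\delta\|_\infty\le\epsilon_0$,
\[
|f(x_i+\delta)-f(x_i)|\le\epsilon_0\sum_j|a_j|\,\|w_j\|_1\le\epsilon_0\,m(B+r)(dB+2r).
\]
The trajectory is unbounded, so $r\to\infty$, and this is eventually smaller than $F\le\min_iq_i$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
In each setting the bound on $n$ gives $\epsilon\ge d^{-1/4}$ and $n\le d^{1/11}$, so \eqref{eq:standing} holds with $k=n/2$ and Theorem~\ref{thm:natural} applies. Part 1 follows from the first parts of Theorems~\ref{thm:collapse} and~\ref{thm:natural}. In parts 2 and 3 we have $\log m\le n/6=k/3$, so we are in the setting of Theorem~\ref{thm:shallow}. The same inequality gives $\epsilon/n\le\epsilon/\log m$ and $n^{-10}\le n^{-8}/\log^2m$. Both parts now follow from part 3 of Theorem~\ref{thm:collapse} and from Theorem~\ref{thm:natural}.
\end{proof}

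\end{document}
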